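\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Transport Cost and State Visits in Risk-Aware Reinforcement Learning: Short Proofs, a Counterexample, and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning (RL) agent can be steered by penalizing the optimal transport (OT) cost between its state distribution and a target. Baheri (2023) states four theorems about this approach, leading up to the claim that a policy of least OT cost also maximizes visits to the states near the target. We show that this claim is false, so it has no proof at full strength. In a three-state example, every OT minimizer avoids those states forever, while another policy occupies them with frequency arbitrarily close to one. We determine exactly when the claim holds for all dynamics on a finite state space, and in those cases its proof is a single identity. We also give two valid visitation guarantees. The other three theorems are true, and we prove them in a few lines by classical arguments.
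\end{abstract}

\section{INTRODUCTION}

An RL policy with a high expected return may still spend much of its time in dangerous states. Safe RL addresses this in several ways, including constraints on the policy \cite{achiam}, shields that block unsafe actions \cite{alshiekh}, and penalties on the long-run occupancy distribution \cite{zhang}. Baheri \cite{baheri} proposed a penalty of the last kind, namely the OT cost from the stationary state distribution to a prescribed risk distribution. That paper labels none of its four theorems as the main one, but presents Theorem~4 as the culmination. This theorem, which we call the \emph{visitation claim}, says that minimizing the OT cost maximizes visits to states near the target. We take it as the main theorem and also treat the other three.

Several works bear on this claim. Shahrooei and Baheri \cite{shahrooei} develop a Q-learning method from the framework and report fewer collisions in a gridworld. The survey of Zhu et al.\ \cite[Sec.~7.2]{zhu} describes both papers and warns that a poor target can misdirect learning. It is well known that altering a reward can alter the optimal policy \cite{ng}. The closest positive result we know is due to Durugkar et al.\ \cite{durugkar}. For a single goal, deterministic dynamics, and a ground cost given by expected hitting times, they show that the Wasserstein minimizer is optimal for the goal-reaching reward. We know of no earlier refutation of the visitation claim.

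Our aim is to settle each statement of \cite{baheri} by as short an argument as we can. We make two contributions:
\begin{itemize}
\item We disprove the visitation claim, characterize the cases in which it holds for all dynamics, and prove it there in one line. We supply weaker guarantees for the remaining cases.
\item We prove Theorems 1--3 of \cite{baheri} at full strength, closing a gap in the proof of the third. These proofs are shorter than the originals. They are classical in substance, and we do not claim that they improve on the textbook argument \cite{luenberger}.
\end{itemize}

\section{Preliminaries}

\subsection{Reinforcement Learning}

Except in Theorem A, a Markov decision process (MDP) has a finite state space $\cS\subset\mathbb{R}^d$, finitely many actions, and a fixed initial distribution. Policies $\pi(a\mid s)$ are stationary and may be randomized. We write $G(\pi)$ for the expected return with discount factor $\gamma$, and
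\begin{equation}\label{eq:freq}
p_\pi(s)=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb{P}_\pi(s_t=s).
\end{equation}
For a finite Markov chain this limit exists and is a stationary distribution. Thus $p_\pi(B)$ is the long-run expected number of visits to $B$ per step, which is how the proof in \cite{baheri} counts visits. In all our counterexamples, each policy has only one stationary distribution.

\subsection{Optimal Transport Theory}

As in \cite{baheri}, transport is priced by squared distance:
\begin{equation}
D_{OT}(\mu,\nu)=\min\,\mathbb{E}\|X-Y\|^2,
\end{equation}
where the minimum runs over couplings of $X\sim\mu$ and $Y\sim\nu$. This cost is nonnegative and vanishes exactly when $\mu=\nu$. Let $e_z$ be the point mass at $z$. There is only one coupling with $e_z$, so
\begin{equation}\label{eq:dirac}
D_{OT}(\mu,e_z)=\sum_s\mu(s)\|s-z\|^2.
\end{equation}

The cost is also continuous in $\mu$. To see this, put $L=\max_{x,y\in\cS}\|x-y\|^2$ and take an optimal plan from $\mu$ to $\nu$. Scale the mass leaving each $s$ down to $\min\{\mu(s),\mu'(s)\}$, and complete the result arbitrarily to a plan from $\mu'$ to $\nu$. The added mass is $\frac12\|\mu-\mu'\|_1$, and it costs at most $L$ per unit. By symmetry, the two optimal costs differ by at most $\frac L2\|\mu-\mu'\|_1$.

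\section{Risk-Aware Reinforcement Learning with Optimal Transport}

This section states the objective and the claim, and introduces the MDPs used to test it.

\head{Problem Formulation.} Fix a risk distribution $p_r$ and abbreviate $D(\mu)=D_{OT}(\mu,p_r)$. For a risk sensitivity $\lambda\ge0$, the agent maximizes
\begin{equation}
J(\pi,\lambda)=G(\pi)-\lambda D(p_\pi).
\end{equation}
In \cite{baheri}, one policy is called \emph{safer} than another when its cost $D(p_\pi)$ is smaller. We call a policy of least cost an \emph{OT minimizer}. The states near the target form the set
\begin{equation}
B_\delta=\{s\in\cS: D(e_s)\le\delta\}.
\end{equation}
The visitation claim \cite[Thm.~4]{baheri} is that, in any MDP, an OT minimizer maximizes the expected number of visits to $B_\delta$. The original has an undefined symbol $p_s$ in place of $e_s$. The point mass matches its verbal description of the set, and we address other readings after Theorem C.

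\head{Two-Action MDPs.} Given distributions $\mu,\nu$ on $\cS$, let $M(\mu,\nu)$ be the MDP with two actions and zero rewards in which, from every state, action $a$ draws the next state from $\mu$ and action $b$ draws it from $\nu$. Stationarity gives
\begin{equation}\label{eq:segment}
p_\pi=(1-q)\mu+q\nu,\qquad q=\sum_s p_\pi(s)\,\pi(b\mid s).
\end{equation}
Each $q\in[0,1]$ is attained by playing $b$ with probability $q$ everywhere. Since $D$ is continuous, OT minimizers exist.

\section{Theoretical Results}

We take the statements of \cite{baheri} in their original order and then turn to the corrections.

\head{Safety, Value, and Sensitivity (Theorem A):} The first three theorems of \cite{baheri} hold for any nonnegative penalty.

\head{Failure of the Visitation Claim (Theorem B):} An OT minimizer can be the worst policy for visiting $B_\delta$.

\head{Exact Range of Validity (Theorem C):} Apart from trivial sets, the claim holds for all dynamics in just one configuration.

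\head{Visitation Guarantees (Theorem D):} The OT cost still controls visits, either on average over $\delta$ or up to an explicit error.

\head{Theorem A (Theorems 1--3 of \cite{baheri}).} \textit{Consider any MDP, finite or not, and any class of policies with finite returns and OT costs.}
\begin{enumerate}
\item[(i)] \textit{No policy is safer than an OT minimizer.}
\item[(ii)] \textit{$\sup_\pi J(\pi,\lambda)\le\sup_\pi G(\pi)$ for all $\lambda\ge0$.}
\item[(iii)] \textit{If $\lambda_1>\lambda_2$ and $\pi_i$ maximizes $J(\cdot,\lambda_i)$ for $i=1,2$, then $D(p_{\pi_1})\le D(p_{\pi_2})$.}
\end{enumerate}

\head{PROOF.} Part (i) is the definition of a minimizer. Part (ii) follows from $\lambda D\ge0$. For (iii), the affine function $\lambda\mapsto J(\pi_1,\lambda)-J(\pi_2,\lambda)$ is nonpositive at $\lambda_2$ and nonnegative at $\lambda_1$, so its slope $D(p_{\pi_2})-D(p_{\pi_1})$ is nonnegative. \hfill$\square$

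\head{Implications.} Part (ii) applies from each initial state. It also covers a penalty charged at every step, as in \cite[Thm.~2]{baheri}, which replaces $\lambda$ by $\lambda/(1-\gamma)$. Part (iii) is the standard monotonicity property of penalty methods \cite{luenberger}, phrased through increasing differences \cite{topkis}. The proof of (iii) in \cite{baheri} loses a factor $\lambda_2/\lambda_1$ between its last two displays, and then treats a possible tie as a contradiction. The slope argument needs neither step.

\head{Theorem B.} \textit{For each integer $n\ge3$ there are a three-state MDP and a target $p_r$ such that, for all $0\le\delta<1$, no OT minimizer ever visits $B_\delta$, while another policy is in $B_\delta$ with probability $1-2/n$ at every time $t\ge1$.}

\head{PROOF.} Let $\cS=\{0,1,n\}$ and $p_r=e_0$, so that $B_\delta=\{0\}$. Start $M(\mu,\nu)$ at state $1$, with
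\begin{equation}\label{eq:example}
\mu=e_1,\qquad \nu=\Bigl(1-\frac2n\Bigr)e_0+\frac1n e_1+\frac1n e_n.
\end{equation}
Every step leads to state $1$ with positive probability, so each policy has a unique stationary distribution. By \eqref{eq:dirac} and \eqref{eq:segment},
\begin{equation}
D(p_\pi)=(1-q)+q\,(n+1/n),
\end{equation}
which is least exactly at $q=0$. An OT minimizer therefore has $p_\pi=e_1$ and $\pi(b\mid1)=q=0$, so it never leaves state $1$. The policy that always plays $b$ has $s_t\sim\nu$ for all $t\ge1$. \hfill$\square$

\head{Implications.} The visitation claim fails whether visits are counted per step, in total, with a discount $0<\gamma<1$, or over a finite horizon containing at least one transition. A diffuse target is not the cause, since all the mass of $p_r$ lies in $B_\delta$. The cause is that $D$ charges for how far the agent strays, whereas a visit count records only how often.

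\head{Theorem C.} \textit{Fix $\cS$, $p_r$, and a set $B$ with $\emptyset\ne B\subsetneq\cS$. The following are equivalent.}
\begin{enumerate}
\item[(i)] \textit{In every MDP on $\cS$, every OT minimizer maximizes $p_\pi(B)$.}
\item[(ii)] \textit{For some state $z$, we have $p_r=e_z$ and $B=\{z\}$, and all other states lie at the same distance $\rho>0$ from $z$.}
\end{enumerate}
\textit{If (ii) fails, there is a two-action MDP with all transition probabilities positive in which OT minimizers exist and none maximizes $p_\pi(B)$.}

\head{PROOF.} Under (ii), equation \eqref{eq:dirac} reads
\begin{equation}\label{eq:identity}
D(p_\pi)=\rho^2\bigl(1-p_\pi(B)\bigr),
\end{equation}
which gives (i).

Now suppose that (ii) fails. It suffices to find $\mu,\nu$ with
\begin{equation}\label{eq:reversal}
D(\mu)<D(\nu)\quad\text{and}\quad\mu(B)<\nu(B).
\end{equation}
Indeed, by continuity these inequalities survive mixing a little of the uniform distribution into $\mu$ and $\nu$, which makes all transitions of $M(\mu,\nu)$ positive. By \eqref{eq:segment}, a policy maximizing $p_\pi(B)$ in that MDP has $p_\pi=\nu$. It is not an OT minimizer, because always playing $a$ costs less.

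Three cases cover all possibilities.

\emph{Case 1: $p_r(B)<1$.} Take $\mu=p_r$ and $\nu=e_z$ with $z\in B$. Then $\mu(B)<1=\nu(B)$. In particular $\nu\ne p_r$, so $D(\mu)=0<D(\nu)$.

\emph{Case 2: $p_r(B)=1$ and $|B|\ge2$.} Choose $z\in B$ with $e_z\ne p_r$, and choose $x\notin B$. Take $\mu=(1-\varepsilon)p_r+\varepsilon e_x$ and $\nu=e_z$. Then $\mu(B)=1-\varepsilon<\nu(B)$. Also $D(\nu)>0$, while $D(\mu)\to0$ as $\varepsilon\downarrow0$. Hence \eqref{eq:reversal} holds for small $\varepsilon>0$.

\emph{Case 3: $B=\{z\}$ and $p_r=e_z$.} Since (ii) fails, there are states $x,y\ne z$ with $\|x-z\|<\|y-z\|$. Take $\mu=e_x$ and $\nu=(1-\varepsilon)e_y+\varepsilon e_z$. For small $\varepsilon>0$ we have $\mu(B)=0<\varepsilon=\nu(B)$ and
\[
D(\mu)=\|x-z\|^2<(1-\varepsilon)\|y-z\|^2=D(\nu).
\]
This proves \eqref{eq:reversal} in every case. \hfill$\square$

\head{Implications.} If $B_\delta$ is empty or equals $\cS$, all policies tie. Otherwise \eqref{eq:identity} proves all of the visitation claim that is true without assumptions on the dynamics. Since $B$ is arbitrary, Theorem C applies to every definition of $p_s$ that is independent of the dynamics.

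A small example covers definitions that do depend on the dynamics. On $\cS=\{0,1\}$, take $\mu=(\frac34,\frac14)$, $\nu=(\frac14,\frac34)$, and $p_r=(\frac12,\frac12)$. Every OT minimizer in $M(\mu,\nu)$ has $p_\pi=p_r$, yet either state can be visited with frequency $\frac34$. The claim therefore fails here for both nontrivial sets, however they are defined.

This example also locates an error in the original proof. Its ``contraction property'' says that finite-horizon visit frequencies cost no more than their limit. Start at $0$ and choose actions uniformly. The first $T$ state distributions then have average mass $\frac12+\frac1{2T}$ at $0$. That average has positive cost for every $T$, while its limit has cost zero.

\head{Theorem D.} \textit{Let $\pi$ be any policy in a finite MDP.}
\begin{enumerate}
\item[(i)] \textit{If $p_r=e_z$, then}
\begin{equation}
D(p_\pi)=L-\int_0^L p_\pi(B_\delta)\,d\delta.
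\end{equation}
\textit{Hence the OT minimizers are exactly the policies that maximize this integral.}
\item[(ii)] \textit{For any $p_r$ and any sets $\emptyset\ne C\subseteq B\subsetneq\cS$, let $g=\min\{\|x-y\|^2:x\in\cS\setminus B,\ y\in C\}$. Then}
\begin{equation}\label{eq:bound}
p_\pi(B)\ge p_r(C)-D(p_\pi)/g.
\end{equation}
\textit{In particular, if $p_r(C)=1$, then $p_\pi(B)$ is within $D(p_\pi)/g$ of the best possible frequency. This error cannot be reduced by a universal factor less than one, even for OT minimizers.}
\end{enumerate}

\head{PROOF.} For (i), a state $s$ lies in $B_\delta$ exactly when $\delta\ge\|s-z\|^2$. Thus $\int_0^L\mathbf{1}_{B_\delta}(s)\,d\delta=L-\|s-z\|^2$. Average over $s\sim p_\pi$ and apply \eqref{eq:dirac}.

For (ii), all states $x,y$ satisfy
\[
\mathbf{1}_C(y)-\mathbf{1}_B(x)\le\|x-y\|^2/g,
\]
since the left side is positive only when $y\in C$ and $x\notin B$, and then equals one. Averaging over an optimal coupling of $p_\pi$ and $p_r$ gives \eqref{eq:bound}. The error bound follows because no frequency exceeds one.

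For sharpness, fix $0<\eta\le1$ and $n>2/\eta$. In \eqref{eq:example}, replace $\mu$ by $(1-\eta)e_0+\eta e_1$, and take $C=B=\{0\}$, so that $g=1$. The OT minimizers still have $q=0$. Their cost is $\eta$ and their frequency is $1-\eta$, against the best frequency $1-2/n$. The shortfall $\eta-2/n$ tends to $\eta=D(p_\pi)/g$ as $n\to\infty$. \hfill$\square$

\head{Implications.} For a single goal state, the visitation claim becomes true after averaging over $\delta$. For a general target, an OT minimizer maximizes the lower bound \eqref{eq:bound}, though it need not maximize the frequency itself. Both arguments use standard tools. Part (i) is the layer-cake formula. Part (ii) is Markov's inequality applied to a coupling, as in the comparison of the Prokhorov and Wasserstein metrics \cite{gibbs}. Exact worst-case probabilities over transport balls are studied in \cite{blanchet,gao}.

\section{Discussion}

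The statements in Theorem A use no property of transport beyond nonnegativity, so they say nothing about which states are visited. The visitation claim was meant to supply that link. Theorem C shows that, outside one special configuration, an exact link requires assumptions on the dynamics. This is consistent with \cite{durugkar}, where the dynamics are restricted and also define the ground cost. It is consistent too with the experiments in \cite{shahrooei}, which show an improvement over a baseline in one environment. A designer who wants to maximize time in $B$ can use the penalty $1-p_\pi(B)$ directly, and Theorem A applies to it unchanged. It would be useful to identify natural classes of dynamics on which this penalty and the OT cost select the same policies.

\section{Conclusions}

Three of the four theorems of \cite{baheri} have one-sentence proofs. The fourth is false as stated, and the gap in visit frequency can be arbitrarily close to one. For a nontrivial set, it holds for all dynamics exactly when the set is a single state that carries the whole target and is equidistant from every other state. There it follows from the identity \eqref{eq:identity}. In general, the OT cost still yields the lower bound \eqref{eq:bound} on visits.

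\end{document}
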